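# SUCCESSIVE OVERRELAXATION WITHOUT SYNCHRONIZATION FOR THE SYMMETRIC POSITIVE SEMIDEFINITE LINEAR COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study projected successive overrelaxation (SOR) on $k$ processors that share a memory and never wait for one another. Delays are unbounded, and the order of the updates is arbitrary provided each variable is updated infinitely often. The problem is any solvable linear complementarity problem whose matrix is symmetric positive semidefinite, of order $n$, with positive diagonal. If each update reads a snapshot of the memory, the iterates converge to a solution, along a path of finite length, for every constant relaxation factor below a positive bound that depends only on $n$ and $k$. For $2\le k\le n$ the best such bound is $2^{-2^{\Theta(n)}}$. If the variables are read one at a time, a positive bound still exists for each problem, but no bound serves all problems, even for $n=3$ and $k=2$. Under either kind of reading, using the factor $1/j$ at the $j$th update of each variable gives convergence.

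**Key Words:** Linear complementarity, asynchronous algorithm, unbounded delays, successive overrelaxation, products of projections

**Abbreviated Title:** SOR without Synchronization

## 1. Introduction

Cyclic projected SOR converges on every solvable symmetric positive semidefinite linear complementarity problem with positive diagonal [13]. This class includes the singular problems that come from linear programming [14]. De Leone and Mangasarian [5] ran the method on a shared-memory machine, where each new value is available to all processors at once. Their analysis requires the processors to meet after every sweep. They also tested a version that meets less often, and left its convergence open. This paper asks whether the processors need to meet at all.

The standard theories suggest that they do. In the model of Chazan and Miranker [4], where an update may use any earlier values, convergence for linear equations requires $\rho(|I-\omega D^{-1}M|)<1$. Here $D$ is the diagonal of $M$. This is a generalized diagonal dominance condition, and reducing the relaxation factor $\omega$ below 1 does not weaken it. Contraction conditions of this kind underlie [1] and the multisweep analysis of [6].

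Without dominance, the classical results assume a bound on the delays and take a step that tends to zero as that bound grows [2, 17]. For deterministic unbounded delays, [9, 16] adapt each step to the observed delay and impose further conditions on the delays. The delay-free parameters of [18] are obtained with randomly drawn blocks, and the recent analysis [3] uses random selection and bounded delays.

Our starting point is a feature of the machine in [5]. However long one computation takes, a new value can be missed only by the at most $k-1$ other computations that are in progress when it is written. Counting of this kind has been used for asynchronous methods that step along the whole gradient [7, 15]. Coordinate methods present a further difficulty: by many small steps, a fast processor can reverse the sign of a slow processor's residual while hardly lowering the objective. We show that this effect has a limit which depends only on the order of the matrix, and we determine how fast that limit grows.

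The results are as follows. Throughout, $M$ is symmetric positive semidefinite with positive diagonal, the problem is solvable, and each variable is updated infinitely often.

Section 2 gives the algorithms and their convergence. With snapshot reads, which is the model of [5], every constant $\omega\le 2^{-C9^n}/(6k)$ gives convergence of the whole sequence, where $C$ is an absolute constant (Theorem 2.8). Neither the delays nor the entries of $M$ enter this bound. With componentwise reads, the same holds below a bound that depends on the problem and on $k$ (Theorem 2.10). A diminishing factor needs no knowledge of either bound (Corollary 2.11).

Section 3 proves the geometric inequality behind these results. That it holds with some constant depending only on $n$ follows from work of Kirchheim, Kopecká and Müller [11] on products of projections. We give a self-contained proof with a doubly exponential constant.

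Section 4 shows that the restrictions are real. With snapshot reads, two processors can fail on a positive definite problem of order $n\ge7$ at every $\omega<2$ that is at least $5\cdot2^{-2^{\lfloor (n-5)/2\rfloor}}$ (Theorem 4.2). With componentwise reads they can fail at every $\omega\in(0,2)$ when $n=3$ (Theorem 4.4). These results locate the limits of what can be guaranteed. They are not recommendations for the value of $\omega$ in practice.

Our notation is as follows. We take $n\ge2$. The scalar product is $x\cdot y$, the Euclidean norm is $\|x\|$, and $e_r$ is the $r$th coordinate vector. We write $\alpha_+=\max\{\alpha,0\}$, and $\rho(\cdot)$ is the spectral radius. For a subspace $F$, the orthogonal projection on $F$ is $P_F$, and $Q_F=I-P_F$. The letter $C$ denotes absolute constants, which may change from line to line.

## 2. Unsynchronized Successive Overrelaxation Algorithms

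Let $M\in R^{n\times n}$ be symmetric positive semidefinite with positive diagonal, and let $q\in R^n$. The problem is

$$g(z):=Mz+q\ge0,\qquad z\ge0,\qquad z\cdot g(z)=0. \tag{2.1}$$

Its solutions are the minimizers over $z\ge0$ of

$$f(z):=\tfrac12 z\cdot Mz+q\cdot z. \tag{2.2}$$

**2.1 Unsynchronized SOR Algorithm** Let $z^0\ge0$. For $t=0,1,2,\dots$, change only the component $r=r_t$, according to

$$z^{t+1}_r=\big(z^t_r-\omega_t\hat g_t/M_{rr}\big)_+,\qquad \hat g_t:=g_r(z^{\tau_t}). \tag{2.3}$$

Here $\omega_t>0$, and the integers $0\le\tau_t\le t$ satisfy

$$\#\{t:\ \tau_t\le s\le t\}\le k\quad\text{for every } s. \tag{2.4}$$

A finite or infinite sequence $(r_t,\tau_t)$ with this property is called a *$k$-schedule*.

**2.2 Remark** Number the updates in the order in which they are written, and let $z^{\tau_t}$ be the state of the memory when update $t$ begins. Then an update uses exactly the values completed before it began, as in [5, (2.6)]. If $\tau_t\le s\le t$, update $t$ is in progress when update $s$ is written. Thus (2.4) says only that there are $k$ processors.

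Condition (2.4) implies $\tau_t\to\infty$, but it places no bound on $t-\tau_t$. Deleting updates from a $k$-schedule and renumbering leaves a $k$-schedule.

**2.3 Remark** If no two processors work on the same component at once, then $z_r^t=z_r^{\tau_t}$, so (2.3) is an ordinary overwrite. Under this proviso Algorithm 2.1 includes the static and dynamic methods of [5] without line search, with any number of sweeps between synchronizations. If processors may share a component, (2.3) requires the correction to be applied atomically to its current value.

The change of variables $z\mapsto D^{1/2}z$ preserves (2.1) and (2.3), so **we assume from now on that $M$ has unit diagonal**. Put $A=M^{1/2}$. Its columns $a_1,\dots,a_n$ are unit vectors, and

$$|g_r(z')-g_r(z)|\le\|A(z'-z)\|.$$

The projection in (2.3) can only shorten a step. Hence

$$z^{t+1}=z^t+\delta_te_{r_t},\qquad \delta_t=-\lambda_t\hat g_t,\qquad 0\le\lambda_t\le\omega_t. \tag{2.5}$$

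A *coordinate path* is a finite polygonal path whose edges are parallel to the coordinate axes. Its *variation* is the total variation of $f$ along it. An edge parallel to $e_r$ contributes $\int|g_r|\,|dz_r|$ to the variation. The following inequality is proved in Section 3.

**2.4 Path Inequality** There is a number $S=S_n$, with $1\le S\le2^{C9^n}$, such that for all $M$ and $q$ as above, every coordinate path from $z$ to $z'$ with variation $V$ satisfies

$$\|A(z'-z)\|^2\le SV. \tag{2.6}$$

We put

$$\bar\omega:=\frac1{6kS}. \tag{2.7}$$

**2.5 Remark (windows)** Given $c>0$, cut a coordinate path into consecutive *windows*. A window that starts at the vertex $z^s$ ends at the first vertex $z^t$ with $\|A(z^t-z^s)\|>c$, or at the end of the path. Then:

(a) There are at most $1+SV/c^2$ windows.

(b) In a window of variation $V'$, the steps in components $i$ with $|g_i(z^s)|\ge2c$ have total size at most $1+(S+1/c)V'$.

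Part (a) follows from (2.6). For (b), we have $|g_i|\ge c$ on every edge of the window except possibly the last. Each such step therefore contributes at least $c|\delta_t|$ to $V'$. The last step satisfies $|\delta_t|\le1+\delta_t^2\le1+SV'$.

**2.6 Descent Lemma** Let $z^0\in R^n$, and let $z^{t+1}=z^t+\delta_te_{r_t}$ with $\delta_t=-\lambda_t\hat g_t$ and $\lambda_t\ge0$ along a $k$-schedule, for $t<T$. Let $V$ be the variation of this path, and put

$$G=\sum_{t<T}|\delta_t\hat g_t|,\qquad G_0=\frac1{\bar\omega}\sum_{t<T,\ \lambda_t>\bar\omega}\delta_t^2 .$$

Then

$$G\le2\big(f(z^0)-f(z^T)\big)+G_0,\qquad V\le3\big(f(z^0)-f(z^T)\big)+2G_0. \tag{2.8}$$

**Proof** Let $V_t$ be the variation of the edge $[z^t,z^{t+1}]$, and let $\epsilon_t$ be the maximum of $|g_{r_t}-\hat g_t|$ on that edge. By (2.6),

$$\epsilon_t^2\le S\sum_{s=\tau_t}^tV_s.$$

Summing and using (2.4) gives $\sum\epsilon_t^2\le kSV$. Put $X=\sum|\delta_t|\epsilon_t$ and $G'=G+G_0$. Then

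$$V\le G+X,\qquad f(z^0)-f(z^T)\ge G-X,\qquad \sum\delta_t^2\le\bar\omega G'.$$

The Cauchy–Schwarz inequality gives

$$X^2\le\bar\omega G'\,kSV\le G'(G'+X)/6.$$

That is, $(2X-G')(3X+G')\le0$. Hence $X\le G'/2$, and (2.8) follows. ∎

The next lemma controls the iterates themselves when $M$ is singular. For serial relaxed projections, absolute convergence was proved by Güntürk and Thao [8]. We need it with delays, under a restriction on the factors that does not depend on $M$.

**2.7 Length Lemma** There is a constant $\Gamma=\Gamma(M,k)$ with the following property. Let $x^{t+1}=x^t+\delta_ta_{r_t}$ along a finite $k$-schedule. Suppose that, for the updates $t$ in some set $U$,

$$\delta_t=-\lambda_t(a_{r_t}\cdot x^{\tau_t}+\xi_t),\qquad0\le\lambda_t\le\bar\omega .$$

Then

$$\sum_{t\in U}|\delta_t|\le\Gamma\Big(\|x^0\|+\sum_{t\notin U}|\delta_t|+\sum_{t\in U}\lambda_t|\xi_t|\Big). \tag{2.9}$$

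**Proof** Fix $T$ and a set $J$ of components. Consider all $k$-schedules with at most $T$ updates and with components in $J$, and all factors $\lambda_t\in[0,\bar\omega]$. The triangular system

$$\delta_t=-\lambda_t\Big(b_t+\sum_{s<\tau_t}M_{r_tr_s}\delta_s\Big)$$

defines $\delta$ as a linear function of the input $b$. Call $\sum|\delta_t|$ the *response* to $b$.

Let $\gamma_J$ be the supremum of the responses to inputs $b_t=a_{r_t}\cdot y$ with $\|y\|\le1$. Let $\eta_J$ be the supremum of the responses to inputs with $\sum\lambda_t|b_t|\le1$. Both are finite for fixed $T$.

*Step 1: reduction to $\gamma_J$.* A displacement $y$ written at time $s$ supplies the input $a_{r_t}\cdot y$ to the updates with $\tau_t>s$. By (2.4), these are all the later updates, with at most $k$ exceptions. Its response is therefore at most

$$(\gamma_J+k\bar\omega\eta_J)\|y\|\le(\gamma_J+\eta_J/6)\|y\|.$$

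An input supported at one index $s$, with $\lambda_s|b_s|=1$, produces $|\delta_s|=1$ and then acts as a unit displacement. By superposition, $\eta_J\le1+\gamma_J+\eta_J/6$, so

$$\eta_J\le\tfrac65(1+\gamma_J).$$

The input to the updates in $U$ is the sum of the inputs from $x^0$, from the displacements outside $U$, and from $\xi$. Hence (2.9) holds with $\Gamma=2(1+\gamma_J)$ whenever the updates in $U$ have components in $J$.

*Step 2: a bound on $\gamma_J$ independent of $T$.* We use induction on $|J|$, starting from $\gamma_\emptyset=0$. Take a run with all updates in $U$, components in $J$, $\xi=0$ and $\|x^0\|\le1$. We may assume that $x^0$ lies in the span $Y$ of the $a_i$, $i\in J$.

Apply Lemma 2.6 with $z^0=0$ and $q=Ax^0$. Then $x=x^0+Az$ and $f=\frac12\|x\|^2-\frac12\|x^0\|^2$. It follows that $\|x^t\|\le1$ for all $t$, and that $V\le3/2$.

The run may be restarted at any time $s$, from $x^s$. This introduces errors $\xi_t=a_{r_t}\cdot(x^{\tau_t}-x^s)$ at the updates with $\tau_t<s\le t$. There are at most $k$ of these, so $\sum\lambda_t|\xi_t|\le2k\bar\omega\le1/3$.

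Let $\sigma$ be the first time at which $\|x^\sigma\|\le1/4$, or the end of the run if there is no such time. The steps from $\sigma$ onward have total size at most

$$\gamma_J/4+\eta_J/3\le0.65\,\gamma_J+0.4.$$

Choose $c>0$ so that $\max_{i\in J}|a_i\cdot x|\ge2c$ for all $x\in Y$ with $\|x\|\ge1/4$. Cut the run before $\sigma$ into windows. There are at most $1+3S/(2c^2)$ of them.

At the start of each window some $i\in J$ has $|g_i|\ge2c$. Remark 2.5(b) bounds the steps in that component. Step 1, applied to $J\setminus\{i\}$ and to the run restarted at the beginning of the window, bounds the other steps. By induction, the steps before $\sigma$ thus have total size at most a constant $K$ independent of $T$ and of the run.

Therefore $\gamma_J\le K+0.65\,\gamma_J+0.4$, which bounds $\gamma_J$. ∎

We shall assume that

$$\sum_{t:\ r_t=r}\omega_t=\infty\qquad\text{for } r=1,\dots,n. \tag{2.10}$$

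For a constant factor, this says that each component is updated infinitely often.

**2.8 Convergence Theorem for Algorithm 2.1** Let $M$ be symmetric positive semidefinite with positive diagonal. Let (2.10) hold, and let $\omega_t\le1/(6kS_n)$ for all but finitely many $t$. If (2.1) is solvable, then $\sum\|z^{t+1}-z^t\|<\infty$ and $z^t$ converges to a solution. Otherwise $\|z^t\|\to\infty$.

**Proof** Suppose that $f(z^t)$ is bounded below along a subsequence. This holds if (2.1) is solvable, and also if $z^t$ has a bounded subsequence. It suffices to deduce finite length and convergence to a solution.

In Lemma 2.6, $G_0$ is bounded independently of $T$, while $G$ and $V$ are nondecreasing in $T$. Hence $G$ and $V$ are finite for the infinite run. By (2.6), $Az^t$ is a Cauchy sequence. Let $\bar x$ be its limit, and put $x^t=Az^t-\bar x$ and $\bar g=A\bar x+q$. Then

$$\hat g_t=a_{r_t}\cdot x^{\tau_t}+\bar g_{r_t},\qquad x^{\tau_t}\to0.$$

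Since $G<\infty$, the steps with $\bar g_{r_t}\ne0$ are absolutely summable. Apply Lemma 2.7 to finite parts of the run, with $U=\{t:\bar g_{r_t}=0,\ \omega_t\le\bar\omega\}$ and $\xi=0$. It gives $\sum|\delta_t|<\infty$. Thus $z^t$ converges to some $\bar z\ge0$.

Suppose that $g_r(\bar z)<0$, or that $g_r(\bar z)>0$ and $\bar z_r>0$. Then the projection is inactive at all late updates of component $r$, and these updates satisfy $|\delta_t|\ge\omega_t|g_r(\bar z)|/2$. By (2.10) this contradicts summability. Hence $\bar z$ solves (2.1). ∎

A processor that reads a long vector without locking it need not obtain a snapshot. The next algorithm allows for this.

**2.9 Unsynchronized SOR Algorithm with Componentwise Reads** Proceed as in Algorithm 2.1, but with

$$\hat g_t:=q_{r_t}+\sum_{j=1}^nM_{r_tj}\,z_j^{\tau_{tj}},\qquad\tau_t\le\tau_{tj}\le t. \tag{2.11}$$

**2.10 Convergence Theorem for Algorithm 2.9** Let $M$ be symmetric positive semidefinite with positive diagonal, and let (2.1) be solvable. There is $\theta=\theta(M,q)>0$ with the following property. If (2.10) holds and $\omega_t\le\theta/k$ for all but finitely many $t$, then $\sum\|z^{t+1}-z^t\|<\infty$ and $z^t$ converges to a solution.

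**Proof** We take $\theta\le1/(6S)$ and write $\Gamma=\Gamma(M,1)$. Restart the clock at a time after which $\omega_t\le\theta/k$. Put $\ell=\sum_{0\le t<T}|\delta_t|$. Below, $O(1)$ denotes quantities bounded independently of $T$.

Write $\hat g_t=g_{r_t}(z^t)+\xi_t$. Since $|M_{rj}|\le1$, we have $|\xi_t|\le\sum_{\tau_t\le s<t}|\delta_s|$. By (2.4),

$$\sum_{t<T}\lambda_t|\xi_t|\le\theta\ell+O(1).$$

Let $z^*$ be a solution, and put $w=g(z^*)\ge0$. Holding the $\lambda_t$ of (2.5) fixed, split $\delta_t=\delta_t'+\delta_t''$ by the two serial recursions

$$\delta'_t=-\lambda_t(a_{r_t}\cdot x^t+\xi_t),\qquad x^{t+1}=x^t+\delta'_ta_{r_t},\qquad x^0=A(z^0-z^*),$$

$$\delta''_t=-\lambda_t(Md^t+w)_{r_t},\qquad d^{t+1}=d^t+\delta''_te_{r_t},\qquad d^0=0.$$

Let $\ell'$ and $\ell''$ be the total sizes of their steps for $t<T$. Lemma 2.7 gives

$$\ell'\le\Gamma\theta\ell+O(1). \tag{2.12}$$

Apply Lemma 2.6 to $d^t$, with $k=1$ and with $w$ in place of $q$. We have $w\cdot z^T\ge0$ and $\|z^T-z^0-d^T\|\le\ell'$. The variation of this second path therefore satisfies

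$$V\le-3w\cdot d^T\le3\|w\|\ell'+O(1). \tag{2.13}$$

Choose $c=c(M,w)>0$ with the following property: whenever $|a_i\cdot y+w_i|<2c$ for all $i$ in a set $J$, the equations $a_i\cdot y^*+w_i=0$, $i\in J$, have a solution with $\|y-y^*\|\le1$. Such a $c$ exists because there are finitely many sets $J$. The residual of an inconsistent system is bounded away from zero, and the distance to the solution set of a consistent system is at most a constant times the residual.

Cut the path $d^t$ into windows. For a window starting at $d^s$, let $J=\{i:|(Md^s+w)_i|<2c\}$, and choose $y^*$ for $y=Ad^s$. Remark 2.5(b) bounds the steps with components outside $J$. Lemma 2.7, applied to $Ad^t-y^*$, then bounds those with components in $J$.

A window of variation $V'$ thus has length at most $(1+\Gamma)\big(2+(S+1/c)V'\big)$. By Remark 2.5(a),

$$\ell''\le K(1+V),\qquad K=K(M,w). \tag{2.14}$$

Combining (2.12)–(2.14) gives

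$$\ell\le\ell'+\ell''\le(1+3K\|w\|)\Gamma\theta\,\ell+O(1).$$

Choose $\theta$ so that the coefficient of $\ell$ on the right is at most $1/2$. Then $\ell$ is bounded, so $z^t$ converges. The last paragraph of the proof of Theorem 2.8 shows that the limit is a solution. ∎

**2.11 Convergence Corollary for Diminishing Factors** Let $M$ be symmetric positive semidefinite with positive diagonal, and let (2.1) be solvable. Let each component be updated infinitely often, and let its $j$th update use the factor $\beta_j>0$, where $\beta_j\to0$ and $\sum\beta_j=\infty$. Then Algorithms 2.1 and 2.9 converge to a solution, for every $k$ and every $k$-schedule.

**Proof** We have $\omega_t\to0$, and (2.10) holds. ∎

## 3. Proof of the Path Inequality

For a fixed path, both sides of (2.6) are continuous in $M$, so we may assume that $M$ is positive definite. Put $x=A(z+M^{-1}q)$. Then $f=\frac12\|x\|^2$ up to a constant, and the edges of the path are parallel to the vectors $a_r$. Let $p$ and $p'$ be its ends. By homogeneity we may assume that $\|p'-p\|=1$.

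Call a $C^1$ function $\Phi$ *tangent* to a subspace $F$ if $\nabla\Phi(x)\in F$ for all $x\in F$. Write $\operatorname{Lip}\nabla\Phi$ for the Lipschitz constant of its gradient. If $\Phi$ is tangent to the hyperplane $a_r^\perp$, comparison of $x$ with its projection on that hyperplane gives

$$|a_r\cdot\nabla\Phi(x)|\le(\operatorname{Lip}\nabla\Phi)\,|a_r\cdot x|.$$

If this holds for every $r$, integration along the path gives

$$\Phi(p')-\Phi(p)\le(\operatorname{Lip}\nabla\Phi)\,V. \tag{3.1}$$

It therefore suffices to construct such a $\Phi$ with $\Phi(p')-\Phi(p)=1$ and $\operatorname{Lip}\nabla\Phi\le2^{C9^n}$.

This use of tangent functions, and their construction through subspaces of increasing dimension, follow the approach of [11]. We shall need doubly exponentially many auxiliary subspaces, so losing a constant factor for each one would give a triply exponential bound. We avoid this by adding them in large batches, chosen so that few members of a batch act near any one point.

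Let $\mathcal F_{n-1}$ be the set of hyperplanes $a_r^\perp$. For $m=n-1,\dots,1$, define $\mathcal F_{m-1}$ as follows. For each $L\in\mathcal F_m$ and each $F\in\mathcal F_m\cup\dots\cup\mathcal F_{n-1}$, choose an orthonormal basis $v_1,\dots,v_m$ of $L$ for which the vectors $Q_Fv_j$ are mutually orthogonal. The singular value decomposition provides one. Put all the subspaces $L\cap v_j^\perp$ in $\mathcal F_{m-1}$.

If there are $\nu$ subspaces in all before such a stage, there are at most $n\nu^2$ after it. The total number is therefore at most

$$N:=n^{2^n}.$$

**3.1 Lemma** Let $L\in\mathcal F_m$ with $m\ge1$, and let $F\in\mathcal F_m\cup\dots\cup\mathcal F_{n-1}$. Let $\Phi$ be tangent to every member of $\mathcal F_{m-1}$. Then for $y\in L$,

$$\|Q_FP_L\nabla\Phi(y)\|\le(\operatorname{Lip}\nabla\Phi)\operatorname{dist}(y,F),$$

$$\|Q_FP_L\|\operatorname{dist}\big(y,\textstyle\bigcup\mathcal F_{m-1}\big)\le\operatorname{dist}(y,F).$$

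**Proof** Put $\sigma_j=\|Q_Fv_j\|$. Then $\operatorname{dist}(y,F)^2=\sum\sigma_j^2(v_j\cdot y)^2$ and $\|Q_FP_L\|=\max\sigma_j$. The distance from $y$ to $L\cap v_j^\perp$ is $|v_j\cdot y|$, which gives the second inequality. Tangency to that subspace gives $|v_j\cdot\nabla\Phi(y)|\le(\operatorname{Lip}\nabla\Phi)|v_j\cdot y|$, which gives the first. ∎

Fix $m\ge1$. Let $\mathcal E$ consist of all of $\mathcal F_0,\dots,\mathcal F_{m-1}$ and some members of $\mathcal F_m$. Let $Z(\mathcal E)$ be the union of its members together with the points $p$ and $p'$. Say that $\Phi$ *fits* $\mathcal E$ if it has a Lipschitz gradient, is tangent to every member of $\mathcal E$, and satisfies $\nabla\Phi(p)=\nabla\Phi(p')=0$.

If $\Phi$ fits $\mathcal E$, then

$$\|Q_F\nabla\Phi(y)\|\le2(\operatorname{Lip}\nabla\Phi)\operatorname{dist}(y,Z(\mathcal E))\qquad\text{for } y\in F\in\mathcal F_m. \tag{3.2}$$

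Indeed, let $y'$ be a point of $Z(\mathcal E)$ nearest to $y$. Either $\nabla\Phi(y')=0$, or $y'$ and $\nabla\Phi(y')$ lie in some $L\in\mathcal E$ of positive dimension and Lemma 3.1 applies. In both cases $\|Q_F\nabla\Phi(y')\|\le(\operatorname{Lip}\nabla\Phi)\|y-y'\|$, and (3.2) follows.

**3.2 Batch Lemma** Let $\Psi$ fit $\mathcal E$, and let $F_1,\dots,F_\nu\in\mathcal F_m\setminus\mathcal E$. Suppose that each open ball disjoint from $Z(\mathcal E)$ meets at most $h$ of the $F_j$. Then some $\Phi$ fits $\mathcal E\cup\{F_1,\dots,F_\nu\}$, agrees with $\Psi$ at $p$ and $p'$, and satisfies

$$\operatorname{Lip}\nabla\Phi\le N^{Ch}\operatorname{Lip}\nabla\Psi.$$

**Proof** We may assume that $\operatorname{Lip}\nabla\Psi=1$. Put $Z_0=Z(\mathcal E)$ and $Z_j=Z_{j-1}\cup F_j$. Starting from $\Psi$, we make one correction for each $F_j$.

*Step 1: one correction.* Let the current function $\Phi$ fit $\mathcal E\cup\{F_1,\dots,F_{j-1}\}$. Write $F=F_j$ and $d(x)=\operatorname{dist}(x,Z_{j-1})$. Let $\varepsilon=1/(8N)$. Fix a smooth function $\zeta:R\to[0,1]$ that equals 1 on $(-\infty,1/4]$ and 0 on $[1/2,\infty)$. For $x\notin Z_{j-1}$ put

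$$\chi(x)=\zeta\Big(\varepsilon^{-2}\sum_L\frac{\operatorname{dist}(x,F)^2}{\operatorname{dist}(x,L)^2}\Big),$$

where $L$ runs over the at most $N+2$ subspaces and points that make up $Z_{j-1}$.

The function $\chi$ equals 1 near every point of $F\setminus Z_{j-1}$. It vanishes near every $x\notin Z_{j-1}$ that fails

$$\operatorname{dist}(x,F)<\varepsilon d(x). \tag{3.3}$$

Where (3.3) holds, each term of the sum has first and second derivatives bounded by $C/d$ and $C/d^2$. Hence

$$\|\nabla\chi\|\le N^C/d,\qquad\|\nabla^2\chi\|\le N^C/d^2.$$

Let $v=\Phi\circ P_F-\Phi$. Define the correction by $u=\chi v$ off $Z_{j-1}$, and by $u=0$ on $Z_{j-1}$.

Let $x$ satisfy (3.3), and put $y=P_Fx$. Suppose that $\nabla\Phi$ is $\Lambda$-Lipschitz on an open convex set containing $x$ and $y$, and that

$$\|Q_F\nabla\Phi(y)\|\le32N\Lambda\,d(x). \tag{3.4}$$

Taylor's formula at $y$ gives $|v(x)|\le CN\Lambda d(x)^2$. Since $\nabla v(x)=P_F\nabla\Phi(y)-\nabla\Phi(x)$, we also have $\|\nabla v(x)\|\le CN\Lambda d(x)$, and $\nabla v$ is $2\Lambda$-Lipschitz near $x$. By the product rule,

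$$|u(x)|\le N^C\Lambda d(x)^2,\qquad\|\nabla u(x)\|\le N^C\Lambda d(x),\qquad \nabla u\text{ is }N^C\Lambda\text{-Lipschitz near }x. \tag{3.5}$$

Suppose that (3.5) holds at all points off $Z_{j-1}$ of an open convex set. Then $u$ is $C^1$ on that set, and $u$ and $\nabla u$ vanish at its points in $Z_{j-1}$. Moreover, $\nabla u$ is $N^C\Lambda$-Lipschitz on the whole set. To see this, use the third bound on a segment that misses $Z_{j-1}$, and the second bound at the two ends of a segment that meets it.

By (3.2), condition (3.4) holds everywhere with $\Lambda=\operatorname{Lip}\nabla\Phi$. Thus $\Phi+u$ has a Lipschitz gradient, and it has the same values and gradients as $\Phi$ on $Z_{j-1}$. Near $F\setminus Z_{j-1}$ it equals $\Phi\circ P_F$. On $F\cap Z_{j-1}$ its gradient lies in $F$ by (3.2). Hence $\Phi+u$ fits the family enlarged by $F$.

*Step 2: the local effect of the whole batch.* Fix $x_0\notin Z_0$, and put $R=\operatorname{dist}(x_0,Z_0)$. Let $B_s$ be the open ball about $x_0$ of radius $R/2-sR/(4N)$, for $0\le s\le N$.

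On $B_0$ we always have $d\le3R/2$. If (3.3) holds at a point of $B_0$, then $F_j$ meets the open ball of radius $R$ about $x_0$. So at most $\min\{h,N\}$ corrections are nonzero on $B_0$.

We show that after $s$ of these corrections,

$$\nabla\Phi\text{ is }\Lambda_s\text{-Lipschitz on }B_s,\qquad\|\nabla\Phi-\nabla\Psi\|\le\Lambda_sR\text{ on }B_s, \tag{3.6}$$

where $\Lambda_0=1$ and $\Lambda_{s+1}=N^C\Lambda_s$. Consider the next such correction, and let $x\in B_{s+1}$ satisfy (3.3). Then $y=P_Fx$ lies in $B_s$. By Step 1 it suffices to verify (3.4) with $\Lambda=\Lambda_s$. Write $d=d(x)$.

If $d\ge\varepsilon R$, apply (3.2) to $\Psi$ and use (3.6). This gives

$$\|Q_F\nabla\Phi(y)\|\le3R+\Lambda_sR\le32N\Lambda_sd.$$

If $d<\varepsilon R$, let $x'$ be a point of $Z_{j-1}$ nearest to $x$. Then $x'\in B_s$, so $\operatorname{dist}(x',Z_0)\ge R/2$. Hence $x'$ lies in $L=F_i$ for some $i<j$, and $\nabla\Phi(x')\in L$. Also $\operatorname{dist}(x',F)\le\|x'-y\|\le2d$. Lemma 3.1 gives

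$$\|Q_FP_L\nabla\Psi(x')\|\le2d,\qquad\|Q_FP_L\|\le4d/R.$$

By (3.6), $\|Q_F\nabla\Phi(x')\|\le2d+4\Lambda_sd$. Therefore $\|Q_F\nabla\Phi(y)\|\le8\Lambda_sd$. This proves (3.4), and hence (3.6).

The final gradient is thus $N^{Ch}$-Lipschitz near every point outside $Z_0$. It is continuous, and a segment with an end outside $Z_0$ meets $Z_0$ in finitely many points. The same bound therefore holds on all of $R^n$. ∎

The batches are found by the $\varepsilon$-net method of Haussler and Welzl [10].

**3.3 Sampling Lemma** Let $h=\lceil(n^2+1)\log_2(N+1)\rceil+3$. Every nonempty $\mathcal G\subset\mathcal F_m$ has a subfamily $\mathcal G'$ with $|\mathcal G'|\le\frac23|\mathcal G|$ such that an open ball meeting no member of $\mathcal G'$ meets at most $h$ members of $\mathcal G$.

**Proof** The ball with center $x$ and radius $R$ meets $F$ exactly when $x\cdot Q_Fx<R^2$. This is a linear inequality in $Q_F\in R^{n^2}$. Halfspaces in $R^{n^2}$ have VC dimension $n^2+1$, so by Sauer's lemma balls select at most $(N+1)^{n^2+1}$ subfamilies of $\mathcal G$.

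Keep each member of $\mathcal G$ independently with probability $1/2$. The probability of missing entirely some selected subfamily with more than $h$ members is at most $1/8$. By Markov's inequality, the probability of keeping more than $\frac23|\mathcal G|$ members is at most $3/4$. Some outcome avoids both events. ∎

**Proof of 2.4** Choose a half of $[0,1]$ whose interior does not contain $-p\cdot(p'-p)$. Let $\psi'$ be the symmetric tent function of integral 1 supported on that half, and put

$$\Psi(x)=\psi\big((x-p)\cdot(p'-p)\big).$$

Then $\nabla\Psi$ vanishes at $0$, $p$ and $p'$. Also $\Psi(p')-\Psi(p)=1$ and $\operatorname{Lip}\nabla\Psi=16$. In particular, $\Psi$ fits $\mathcal F_0$.

For $m=1,\dots,n-1$ in turn, apply Lemma 3.3 repeatedly to $\mathcal F_m$. This gives a decreasing chain of $O(\log N)$ families ending with the empty one. Go up this chain, using Lemma 3.2 at each link.

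After $O(n\log N)$ batches we obtain a function $\Phi$ tangent to all the hyperplanes, with $\Phi(p')-\Phi(p)=1$ and

$$\log\operatorname{Lip}\nabla\Phi\le Cnh\log^2N=O(8^nn^3\log^3n)=O(9^n).$$

Now (3.1) gives (2.6). ∎

## 4. Nonconvergence Results

In this section $\omega\in(0,2)$ is constant. All runs use two processors that never work on the same component at once. We say that an algorithm *fails in order $n$ at $\omega$* if some positive definite problem (2.1) of order $n$ has such a run which updates every component infinitely often, is bounded, and does not converge.

A *block* is a finite sequence of updates that starts and ends with both processors idle. Take $q=0$ and omit the projection. A block then acts on $z$ by a matrix $T$ whose entries are polynomials in those of $M$.

Suppose that $M=B^TB$, where the columns $b_1,\dots,b_n$ of $B$ are unit vectors spanning $R^d$. The block acts on $x=Bz$ by a matrix $\hat T$ with $BT=\hat TB$. Every eigenvalue of $\hat T$ is therefore an eigenvalue of $T$. An undelayed update of component $r$ acts on $x$ by $I-\omega b_rb_r^T$.

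**4.1 Lemma** If $\rho(\hat T)>1$ for some block and some such $B$, then the algorithm fails in order $n$ at $\omega$.

**Proof** Perturb $M$ to a positive definite matrix with unit diagonal and no zero entries, keeping $\rho(T)>1$. The vectors $z$ for which $T^jz$ is bounded form a proper subspace $Y$. Write $R_iz=z-\omega(Mz)_ie_i$ for an undelayed update. These updates do not increase $\|Az\|$, and a sweep through all components, in any order, is a strict contraction in this norm.

Every $z\ne0$ is taken outside $Y$ by some product of the $R_i$, possibly empty. Indeed, the span of its images is invariant under all the $R_i$. It contains $z-R_iz$ for every $i$, and hence some $e_i$. It then contains $e_i-R_je_i=\omega M_{ji}e_j$ for every $j$, so it is $R^n$.

Every $z\ne0$ also has a sweep that does not annihilate it. The map $R_i$ annihilates $z$ only if $\omega=1$ and $z$ is a multiple of $e_i$. We can avoid this at the first step by the choice of $i$. After any step with $\omega=1$, some component of $Mz$ is zero, so $z$ is not a nonzero multiple of a coordinate vector.

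Start from $z\ne0$ and repeat the following three phases.

1. Make one or more such sweeps, until $\|Az\|\le1/2$.
2. Move outside $Y$ by undelayed updates.
3. Repeat the block until $\|Az\|\ge1$.

This run is bounded, updates every component infinitely often, and does not converge. Translate it by a vector $z^*$ so large that all iterates are positive, and put $q=-Mz^*$. The projection is then never active, so the translated run is a run of the algorithm for (2.1). ∎

The next proof turns a vector by projecting it on many closely spaced lines, and imitates those projections by iterating on nearly parallel subspaces. Both devices occur in work on divergent products of projections; see [12]. The point here is that two more variables suffice to square the number of lines.

**4.2 Nonconvergence Theorem for Algorithm 2.1** Let $n\ge7$. Algorithm 2.1 fails in order $n$ at every $\omega$ with

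$$5\cdot2^{-2^{\lfloor(n-5)/2\rfloor}}\le\omega<2. \tag{4.1}$$

**Proof** For a finite set $\mathcal B$ of nonzero vectors, let $\Sigma(\mathcal B)$ be the closure of the set of nonempty products of the orthogonal projections on the hyperplanes $b^\perp$, $b\in\mathcal B$. Say that $\mathcal B$ *imitates* a matrix $W$ if $W$ can be approximated arbitrarily well by members of the sets $\Sigma(\Delta\mathcal B)$, where $\Delta$ ranges over positive diagonal matrices.

*Step 1: eliminating a coordinate.* For $\mathcal B\subset R\times R^{d-1}$, let $\mathcal B'$ consist of the nonzero vectors

$$\alpha b'-\alpha'b,\qquad(\alpha,b),\ (\alpha',b')\in\mathcal B,\quad\alpha\ne0.$$

We claim that if $\mathcal B'$ imitates $W$, then $\mathcal B$ imitates $0\oplus W$.

Alternating projections on two hyperplanes converge to the projection on their intersection. The vectors $(\alpha,\varepsilon b)$ and $(\alpha',\varepsilon b')$ span the same plane as $(\alpha,\varepsilon b)$ and $(0,b'')$, where $b''=\alpha b'-\alpha'b$. As $\varepsilon\to0$, the projection on the orthogonal complement of that plane tends to $0\oplus P_{b''^\perp}$.

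Thus any fixed product of projections for $\mathcal B'$, extended by zero, is approximated by members of $\Sigma(\operatorname{diag}(1,\varepsilon I)\mathcal B)$. Since $(\operatorname{diag}(1,\Delta)\mathcal B)'=\Delta\mathcal B'$, the claim follows.

*Step 2: repeated squaring.* Put $m=\lfloor(n-3)/2\rfloor$ and $N_j=2^{2^j}$. Denote the coordinate vectors of $R^{2m+2}$, in order, by $u_0,v_0,\dots,u_m,v_m$. Let $\mathcal B$ consist of the $2m+2$ vectors

$$u_0\pm v_m,\qquad -u_j+N_jv_j+u_{j+1},\qquad -u_j-v_j\qquad(0\le j<m).$$

They span $R^{2m+2}$. Eliminate the coordinates in order, ignoring nonzero scalar multiples. A vector whose eliminated coordinate is zero survives that elimination.

Suppose that after $2j$ eliminations we have $u_j+sv_m$ for all odd $s$ with $|s|<N_j$. This is true for $j=0$. Eliminating the $u_j$ coordinate gives

$$N_jv_j+u_{j+1}+sv_m\quad\text{and}\quad-v_j+s'v_m$$

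for all such $s$ and $s'$. Eliminating the $v_j$ coordinate then gives $u_{j+1}+(s+N_js')v_m$. The numbers $s+N_js'$ are all the odd integers of absolute value less than $N_j^2=N_{j+1}$.

After $2m$ eliminations we therefore have the plane vectors $(1,s)$ for all odd $s$ with $|s|<N_m$.

*Step 3: a half turn.* Scale the last coordinate by $\gamma=N_m^{-1/2}\le1/4$. The lines perpendicular to the vectors $(1,\gamma s)$ divide a half turn into angles $\phi_i$ with sum $\pi$. Consecutive values of $s$ give angles at most $2\gamma$. The one remaining angle is at most $2/(\gamma(N_m-1))\le3\gamma$.

Let $b$ be a unit vector on one of these lines. Project on that line, then on all the others in rotational order, and then on the first line again. The product is $-\mu bb^T$, where

$$\mu=\prod\cos\phi_i\ge1-\tfrac12\sum\phi_i^2\ge1-\tfrac{3\pi}2\gamma>1-5\gamma.$$

Regard $b$ as a vector of $R^{2m+2}$. By Step 1, $\mathcal B$ imitates $-\mu bb^T$.

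*Step 4: the block.* Take as the columns of $B$ the normalized vectors of $\Delta\mathcal B$, together with $b$. Repeat one column if necessary to obtain $n$ columns.

For a unit vector $a$, the powers of $I-\omega aa^T$ converge to $P_{a^\perp}$. So, for a suitable $\Delta$, a finite sequence of undelayed updates of the components belonging to $\Delta\mathcal B$ acts by a matrix $W$ as close as we wish to $-\mu bb^T$.

Let processor 1 begin an update of the component belonging to $b$. Let processor 2 carry out the sequence just described, and then let processor 1 write. This block has

$$\hat T=W-\omega bb^T,$$

which is as close as we wish to $-(\mu+\omega)bb^T$. Condition (4.1) gives $\omega\ge5\gamma$, so $\mu+\omega>1$. Lemma 4.1 applies. ∎

For example, failure is possible in order 9 at $\omega=1/3$, and in order 17 at $\omega=10^{-18}$. Theorems 2.8 and 4.2 together give the following.

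**4.3 Corollary** Let $\omega^*(n,k)$ be the supremum of the numbers $\omega'$ such that Algorithm 2.1 converges for every constant $\omega\in(0,\omega')$, every solvable symmetric positive semidefinite problem of order $n$ with positive diagonal, every $z^0\ge0$, and every $k$-schedule that updates each component infinitely often. For $n\ge7$ and $k\ge2$,

$$\frac{2^{-C9^n}}{6k}\le\omega^*(n,k)\le5\cdot2^{-2^{\lfloor(n-5)/2\rfloor}}.$$

In particular, $\omega^*(n,k)=2^{-2^{\Theta(n)}}$ as $n\to\infty$, uniformly for $2\le k\le n$.

The last theorem shows that a bound independent of the problem is impossible with componentwise reads.

**4.4 Nonconvergence Theorem for Algorithm 2.9** Algorithm 2.9 fails in order 3 at every $\omega\in(0,2)$.

**Proof** Take $b_1=(\cos\phi,\sin\phi)$, $b_2=(1,0)$ and $b_3=(1,1)/\sqrt2$, with $\phi>0$ small. Write the initial point as $x=\alpha_1b_1+\alpha_2b_2$.

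Processor 1 begins an update of component 3 by reading $z_1$ and $z_3$. Processor 2 then updates components 1 and 2 alternately, $j$ times each. Finally processor 1 reads $z_2$ and writes.

As $j\to\infty$, processor 2 takes $x$ to zero, changing $z_1$ by $-\alpha_1$ and $z_2$ by $-\alpha_2$. The residual computed by processor 1 tends to $\alpha_1\,b_3\cdot b_1$. Hence $\hat T$ tends to the map

$$x\mapsto-\omega\alpha_1(b_3\cdot b_1)\,b_3.$$

For $x=b_3$ we have $\alpha_1=1/(\sqrt2\sin\phi)$. So $b_3$ is an eigenvector of the limit, with eigenvalue $-\omega(1+\cot\phi)/2$. For small $\phi$ and large $j$ we have $\rho(\hat T)>1$, and Lemma 4.1 applies. ∎

Two questions remain. The run in Theorem 4.2 uses a highly irregular order of components, so it does not determine the best factor when a few processors take their components from a cyclic list. We also do not know whether the bound in Theorem 2.10 can be chosen independently of $q$.
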